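\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tM}{\widetilde M}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Local laws and random matrix universality\\ for the Hessians of deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper proves random matrix universality for the loss Hessian of a deep neural network. We treat the full Hessian of the square loss, with respect to all $N$ weights of a network of any fixed depth and proportional widths, on a batch of Gaussian inputs of size proportional to $N$. In the bulk of the spectrum we establish an anisotropic local law down to the scale $N^{-1+\eps}$, GOE eigenvalue statistics at fixed energy, and quantum unique ergodicity with Gaussian eigenvector projections. The results hold at any deterministic weights that satisfy norm bounds and have non-degenerate Fisher information. We verify these conditions for random $\tanh$ networks of every depth. The proof shows that the few samples which the network fits almost exactly are enough to make the spectrum universal.
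\end{abstract}

\section{Introduction}

The spectral densities of deep neural network (DNN) Hessians depend on the architecture and the data. Their local statistics appear not to: Baskerville, Granziol and Keating \cite{BGK22} found numerically that the eigenvalue spacings are those of the Gaussian Orthogonal Ensemble (GOE). On this basis Baskerville, Keating, Mezzadri, Najnudel and Granziol \cite{BKM+22} adopted local laws and quantum unique ergodicity (QUE) as hypotheses, and drew consequences for outliers and for optimisation. They conjectured that local laws hold in DNNs, most plausibly in anisotropic form, but judged a proof for the Hessian of any DNN to be out of reach.

\medskip
Existing theory for Hessians and related matrices is mostly macroscopic. Pennington and Bahri \cite{PB17} modelled the Hessian as a free sum of a Wishart and a Wigner matrix. Limiting spectra are known for the Fisher information with one hidden layer \cite{PW18}, for Hessians of generalised linear models \cite{LM21}, and for the two-layer tangent kernel with as many samples as parameters \cite{BP25}. On local scales the closest results concern sample covariance matrices with dependent coordinates. Fan, Ma, Paquette and Wang \cite{FMPW26} and Ma and Misiakiewicz \cite{MM26} prove optimal local laws when quadratic forms in a sample concentrate at the Gaussian rate. Ma, Fan and Misiakiewicz \cite{MFM26} deduce edge universality. This theory covers deep random features, and so the diagonal block of the Hessian belonging to the last layer. At width $n$, that block accounts for order $n$ of the order $n^2$ parameters.

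\medskip
Two obstacles separate these results from the full Hessian. Firstly, the gradient of a layer is a tensor product, and its order $n^2$ coordinates are functions of only order $n$ random variables. Quadratic forms in such vectors can fluctuate $N^{1/4}$ times more than the Gaussian rate allows. Secondly, the Hessian is not a covariance matrix. Each sample also contributes its residual times the second derivative of the network. This matrix has rank of order $n$ and is a function of the same input as the gradient. The sum of these contributions cannot be neglected even macroscopically.

\medskip
We prove the local law, GOE statistics and QUE for the full Hessian. There are three main ideas.

The first is to order the samples by their residuals. With noisy labels, the $k$-th smallest residual is about $k/N$. The gradients of the $k$ best-fitted samples smooth the spectrum on the scale $k/N$, while their second-derivative terms are much smaller than this. We may therefore freeze most of the Hessian and restore the well-fitted samples one at a time, ending with the best. The spectral parameter follows a characteristic as we do so, in a discrete form of a method going back to Pastur \cite{Pas72}; see \cite{vSW19,MM26}.

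The second is that bulk eigenvectors are nearly orthogonal to all members of any fixed set of $\exp(N^{1/2+\alpha})$ unit vectors, for a small $\alpha>0$. It follows that the projections of a fresh gradient on them are almost Gaussian, by the second order Poincar\'e inequality of Chatterjee \cite{Cha09} and Nourdin, Peccati and Reinert \cite{NPR09}. This recovers the missing concentration for the quadratic forms that actually occur.

The third is that $N^\eps$ Gaussian rank one terms already produce universal statistics. Rotation invariance lets us insert a small GOE component without changing the local statistics, and then the theorem of Landon, Sosoe and Yau \cite{LSY19} applies.

\medskip
Section \ref{sec:model} sets out the model and the results. Section \ref{sec:local} proves the local law, Section \ref{sec:univ} proves universality, and Section \ref{sec:concl} discusses what remains open. The appendices verify the assumptions for random networks and estimate the size of the bulk.

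\paragraph{Notation}
\begin{itemize}
\item $G_A(\zeta)=(A-\zeta)^{-1}$ and $m_A=N^{-1}\Tr G_A$. The product $u\cdot v=u^Tv$ is bilinear, and $\odot$ is the entrywise product. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.
\item An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. We write $A\prec B$ or $A=O_\prec(B)$ if $|A|\le N^\eps B$ w.o.p.\ for every $\eps>0$. Resolvent bounds extend from a fine grid to all spectral parameters simultaneously, and we use this without comment.
\item For deterministic $B$, the stronger relation $A\preceq B$ means $\|A\|_{L^p}\le(p\log N)^CB$ for all $p\ge2$.
\item $c,C$ are positive constants independent of $N$, which may change from line to line.
\end{itemize}

\section{The Hessian of a deep network}\label{sec:model}

\subsection{The model}

Fix a depth $L\ge1$, a constant $K$, and an odd $C^3$ activation $\sigma$ with $\sigma',\sigma'',\sigma'''$ bounded. Take widths $n_0,\dots,n_L\in[n/K,Kn]$ and $n_{L+1}=1$. The weights $W_l\in\R^{n_l\times n_{l-1}}$ form a vector $W\in\R^N$ with $N\asymp n^2$. The network is
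\[
h_0=x,\qquad z_l=n^{-1/2}W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f_W(x)=z_{L+1}.
\]
Its gradient $g=\nabla_Wf_W(x)$ has blocks $n^{-1}\delta_lh_{l-1}^T$, where
\[
\delta_{L+1}=\sqrt n,\qquad \beta_l=n^{-1/2}W_{l+1}^T\delta_{l+1},\qquad \delta_l=\sigma'(z_l)\odot\beta_l .
\]
Let $(x_i,y_i)_{i\le b}$ be i.i.d.\ copies of $(x,y)$, with $x\sim\cN(0,I)$ and $b/N\in[1/K,K]$. Write $r=f_W(x)-y$ for the residual. The Hessian of the batch loss $\frac12\sum_ir_i^2$ is
\begin{equation}
H=\sum_{i=1}^b\Big(g_ig_i^T+r_i\nabla_W^2f_W(x_i)\Big).
\end{equation}
As in the batch Hessian of \cite{BKM+22}, the weights are fixed and the batch is random. Let $\Sigma=N\,\E gg^T$ be the normalised Fisher information.

\begin{assump}\label{as:W}
For all $l$ and all $U=(U_1,\dots,U_{L+1})\in\R^N$,
\begin{enumerate}
\item[(W1)] $\|W_l\|\le K\sqrt n$;
\item[(W2)] $\|\E\beta_l\|_\infty\le(\log N)^K$;
\item[(W3)] $U^T\Sigma U\ge K^{-1}|U|^2$ and $U^T\Sigma U\ge(\log N)^{-K}\sum_l|U_l^T\E\delta_l|^2$.
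\end{enumerate}
\end{assump}

\begin{assump}\label{as:D}
Each moment of $r$ is bounded uniformly in $N$. For every $a>0$ there is $c>0$ such that, for large $N$ and all $x$ outside a set of probability $N^{-c}$, the conditional law of $r$ given $x$ has density at least $N^{-a}$ on $[-N^{-a},N^{-a}]$.
\end{assump}

We need no formula for the macroscopic spectrum. The deterministic equivalent is the mean resolvent on a coarse scale. With $\eta_0=N^{-1/100}$, put
\begin{equation}
M(E)=\E(H-E-\ii\eta_0\Sigma)^{-1},\qquad s_0(E)=\frac1N\Tr\Sigma M(E),\qquad \rho(E)=\frac1{\pi N}\Tr\Im M(E).
\end{equation}
For fixed $\kappa>0$, the \emph{bulk} is the set
\[
\B_\kappa=\{E\in\R:\ \Im s_0(E)\ge\kappa,\ |s_0(E)|\le1/\kappa\}.
\]

\subsection{Local law, GOE statistics and quantum unique ergodicity}

Both theorems are under Assumptions \ref{as:W} and \ref{as:D}.

\begin{thm}[Local law]\label{thm:local}
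For all $\kappa,\eps>0$ there is $c>0$ such that, uniformly in $E\in\B_\kappa$, in $N^{-1+\eps}\le\eta\le N^{-1/25}$ and in deterministic unit vectors $v,v'$, w.o.p.
\[
\big|v^T(H-E-\ii\eta)^{-1}v'-v^TM(E)v'\big|\le N^{-c}.
\]
Moreover $\|M(E)\|\prec1$, and $|v\cdot\psi|\prec N^{-1/2}$ for every unit eigenvector $\psi$ of $H$ with eigenvalue in $\B_\kappa$.
\end{thm}

Let $\mathrm{Sine}_1$ be the limiting bulk point process of the GOE, with unit intensity. Label the eigenvalues $\mu_1,\mu_2,\dots$ of $H$ by increasing distance from $E$. Let $\psi_j$ be the corresponding unit eigenvectors, with independent random signs.

\begin{thm}[Universality]\label{thm:univ}
Let $E=E_N\in\B_\kappa$, and fix integers $k,k'$. As $N\to\infty$:
\begin{enumerate}
\item[(i)] The point process $\{N\rho(E)(\mu_j-E)\}_j$ converges in distribution to $\mathrm{Sine}_1$.
\item[(ii)] For deterministic real symmetric $A$ with $\|A\|\le1$, and $j,l\le k$,
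\[
\psi_j^TA\psi_l-\delta_{jl}\frac{\Tr A\Im M(E)}{\Tr\Im M(E)}\longrightarrow0\quad\text{in probability}.
\]
\item[(iii)] Let $v_1,\dots,v_{k'}\in\R^N$ be deterministic unit vectors. The law of $(\sqrt N\,v_i\cdot\psi_j)_{i\le k',j\le k}$ is at bounded-Lipschitz distance $o(1)$ from the centred Gaussian law with covariance
\[
\delta_{jj'}\,\frac{v_i^T\Im M(E)v_{i'}}{\pi\rho(E)}.
\]
\end{enumerate}
\end{thm}

\begin{rem}
Part (iii) is an anisotropic, distributional form of the QUE property of Bourgade and Yau \cite{BY17}, which is the property assumed for the Hessian noise in \cite{BKM+22}. For $H$ itself the anisotropy is real. The proof shows that the variance in a direction $v$ is $O_\prec(v^T\Sigma^{-1}v)$. By (W3) with $l=L+1$, this is $O_\prec(1/n)$ for the top eigenvector of $\Sigma$.
\end{rem}

\subsection{Justification of the assumptions}

Assumption \ref{as:D} holds for ordinary noisy regression. Let $y$ be $f_*(x)$ plus independent Gaussian noise of fixed positive variance, where $f_*$ is bounded, or is $K$-Lipschitz with bounded mean. By (W1), $f_W$ is odd and $C$-Lipschitz, so $f_W-f_*$ is sub-Gaussian. The density bound then holds on $\{|f_W-f_*|^2\le c'a\log N\}$ for a small $c'$.

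Assumption \ref{as:W} holds for random networks of any depth.

\begin{prop}\label{prop:random}
Suppose that the functions $z^j,\ z^j\sigma(z),\ z^j\sigma'(z)$, $j\ge0$, are linearly independent, as they are for $\tanh$ and $\operatorname{erf}$. Let $W_1,\dots,W_L$ have i.i.d.\ $\cN(0,\varsigma^2)$ entries for a fixed $\varsigma>0$, and let $W_{L+1}$ have independent uniform signs as entries. For $K$ large enough, Assumption \ref{as:W} holds with probability tending to one.
\end{prop}

The next result concerns the size of the bulk. Its hypothesis holds when the labels are $f_W(x)$ plus centred noise, so that $W$ is a global minimum of the true loss.

\begin{prop}\label{prop:bulk}
Suppose that Assumptions \ref{as:W} and \ref{as:D} hold and that $\E[r\mid x]=0$. For all small $\kappa$ and large $N$, the set $\B_\kappa$ has Lebesgue measure at least $\kappa$. If also $b\ge(1+1/K)N$, the expected proportion of eigenvalues of $H$ outside $\B_\kappa$ is at most $C\sqrt\kappa$, with $C$ independent of $\kappa$.
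\end{prop}

Thus, for a random $\tanh$ teacher network with Gaussian label noise and $b\ge(1+1/K)N$, the theorems describe all but an arbitrarily small fraction of the Hessian spectrum at the teacher's weights, with no further hypothesis. The two propositions are proved in Appendices \ref{app:fisher} and \ref{app:bulk}.

\section{A local law from well-fitted samples}\label{sec:local}

We work in the Fisher metric. Put $T=\Sigma^{-1}$ and
\[
\xi=T^{1/2}g,\qquad S=T^{1/2}\nabla_W^2f_W(x)T^{1/2},\qquad \varphi_u(x)=\sqrt N\,u\cdot\xi(x).
\]
The matrix to be studied near the origin is
\[
X=T^{1/2}(H-E)T^{1/2}=-ET+\sum_{i=1}^b(\xi_i\xi_i^T+r_iS_i).
\]
Let $\tM=\E G_X(\ii\eta_0)$, so that $M=T^{1/2}\tM T^{1/2}$ and $s_0=N^{-1}\Tr\tM$. Let $\omega=(1+s_0)^{-1}$. For $E\in\B_\kappa$ we have $|\omega|\le C$ and $\Im\omega\le-c$.

We use the Ward identity $|G(\zeta)v|^2=\Im v^TG(\zeta)v/\Im\zeta$ for real $v$, and the Gaussian Poincar\'e inequality $\|F-\E F\|_{L^p}\le C\sqrt p\,\|\nabla F\|_{L^p}$. For the matrix Bernstein, Chernoff and Khintchine inequalities see \cite{Tro15}, and for Sudakov's inequality see \cite{Ver18}.

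\subsection{Intermediate results on network derivatives}

In this subsection $D$, $\nabla$ and $\partial_e$ are derivatives in $x$.

\begin{lem}\label{lem:net}
We have $\E\xi=0$, $\E\xi\xi^T=I/N$ and $|\xi|\preceq1$. Uniformly in deterministic unit vectors $u$:
\begin{enumerate}
\item[(a)] $|\varphi_u|+|\nabla\varphi_u|+\|\nabla^2\varphi_u\|\preceq1$;
\item[(b)] $\|D\xi\|+\sup_{|e|=1}\|\partial_eD\xi\|_F\preceq n^{-1/2}$;
\item[(c)] $\|S\|\preceq n^{-1/2}$, $|Su|\preceq n^{-1}$ and $u^TSu\preceq n^{-3/2}$.
\end{enumerate}
Also $\|T\|\le C$ and $\Tr\Sigma\le CN$. There is a spectral projection $P_*$ of $\Sigma$, of rank at most $Cn$, with $T\ge(\log N)^{-C}(I-P_*)$.
\end{lem}

\begin{proof}
For a vector-valued function $Y$ of $x$, let $[Y]=\|DY\|+\sup_{|e|=1}\|\partial_eDY\|_F$. The chain rule and the inequality $\|\mathrm{diag}(v)A\|_F\le|v|\|A\|$ give
\[
[h_l]\le C(1+[z_l])^2,\qquad [\delta_l]\le C(1+\|\beta_l\|_\infty)(1+[z_l]+[\beta_l])^2 .
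\]
By (W1), $[z_l]+[h_l]\le C$, $|h_l|\le C|x|$ and $|\beta_l|+|\delta_l|\le C\sqrt n$. If $[\beta_l]\preceq1$, then (W2) and the Poincar\'e inequality give $\|\beta_l\|_\infty\preceq1$, whence $[\delta_l]\preceq1$ and $[\beta_{l-1}]\preceq1$. As $\beta_L$ is constant, these bounds hold for all $l$. The product rule applied to $n^{-1}\delta_lh_{l-1}^T$, together with $\|T\|\le K$, gives (b), $|\xi|\preceq1$ and $\Tr\Sigma\le CN$.

The $h_l$ are odd in $x$ and the $\delta_l$ are even. Hence $\E h_l=0$ and $\E\xi=0$. The Poincar\'e inequality, applied row by row, gives
\begin{equation}\label{eq:rows}
|U_lh_{l-1}|+|U_l^T(\delta_l-\E\delta_l)|\preceq\|U_l\|_F .
\end{equation}
Set $\mathcal P(U)=\sum_l(|U_lh_{l-1}|+|U_l^T\delta_l|)$. We always have $\mathcal P(U)\le C(\sqrt n+|x|)|U|$. For the deterministic vector $U=T^{1/2}u$, (W3) and \eqref{eq:rows} give $\mathcal P(U)\preceq1$. Now $\varphi_u=\sqrt Nn^{-1}\sum_l\delta_l^TU_lh_{l-1}$, so its gradient and the operator norm of its Hessian are at most $C(1+\max_l[\delta_l])(|U|+\mathcal P(U))$. This and the Poincar\'e inequality prove (a). The same calculation gives $U^T\Sigma U\le(\log N)^C|U|^2$ on the subspace where every $U_l^T\E\delta_l$ vanishes. That subspace has codimension at most $Cn$, so the min-max principle provides $P_*$.

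Let $\dot z_l$ be $\sqrt n$ times the derivative of $z_l$ in the weight direction $U$. Then
\begin{equation}\label{eq:dotz}
\dot z_1=U_1x,\qquad \dot z_{l+1}=U_{l+1}\sigma(z_l)+n^{-1/2}W_{l+1}(\sigma'(z_l)\odot\dot z_l),
\end{equation}
so $|\dot z_l|\le C\mathcal P(U)$. A second differentiation gives
\begin{equation}\label{eq:second}
U^T\nabla_W^2f_W\,U=n^{-3/2}\sum_{l=1}^L\Big(\beta_l\cdot(\sigma''(z_l)\odot\dot z_l\odot\dot z_l)+2\delta_{l+1}^TU_{l+1}(\sigma'(z_l)\odot\dot z_l)\Big).
\end{equation}
The associated bilinear form is at most $Cn^{-3/2}(1+\max_l\|\beta_l\|_\infty)\mathcal P(U)\mathcal P(U')$. The two bounds on $\mathcal P$ now give (c).
\end{proof}

The following seminorm controls how far $\varphi_u$ is from being Gaussian:
\[
\tn u=\big(\E\|\nabla^2\varphi_u(x)\|^{\log N}\big)^{1/\log N}+|P_*u|.
\]

\begin{lem}\label{lem:QF}
For deterministic $A$,
\begin{equation}\label{eq:crude}
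\xi^TA\xi-N^{-1}\Tr A\prec n^{-1/2}\|A\|.
\end{equation}
If $A=\sum_j a_ju_ju_j^T$ with $a_j\in\mathbb C$ and real orthonormal $u_j$ satisfying $\tn{u_j}\le\Lambda^2$, then
\begin{equation}\label{eq:fine}
\xi^TA\xi-N^{-1}\Tr A\prec N^{-1}\big(\|A\|_F+\Lambda\Tr|A|\big).
\end{equation}
\end{lem}

\begin{proof}
The first bound follows from the Poincar\'e inequality and Lemma \ref{lem:net}(b). For the second, write $\varphi_j=\varphi_{u_j}$ and $\Gamma_{jl}=\nabla\varphi_j\cdot\nabla\varphi_l$. Then
\[
|\nabla(\xi^TA\xi)|^2=4N^{-2}\sum_{j,l}a_j\bar a_l\varphi_j\varphi_l\Gamma_{jl}.
\]
By Lemma \ref{lem:net}(a) the matrix $\E\Gamma$ has norm $O_\prec(1)$, so it contributes $O_\prec(N^{-2}\|A\|_F^2)$. The Poincar\'e inequality gives $\|\Gamma_{jl}-\E\Gamma_{jl}\|_{L^p}\prec\Lambda^2$ for each fixed $p$, so $\Gamma-\E\Gamma$ contributes $O_\prec(N^{-2}\Lambda^2(\Tr|A|)^2)$. Both estimates hold in every $L^p$. One more use of the Poincar\'e inequality finishes the proof.
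\end{proof}

\subsection{Ordering the samples}

By Lemma \ref{lem:net}(a), with $p$ a small power of $N$, there is $\alpha\in(0,1/400]$ such that for all unit $u\in\mathbb C^N$
\begin{equation}\label{eq:tail}
\mathbb P(|\varphi_u|>N^{1/50})\le\exp(-N^{4\alpha}).
\end{equation}
Fix $0<\fa\le\alpha/200$, and put $m=\lfloor N^{1-\fa}\rfloor$ and $\theta=m/N$. Note that $\eta_0\le\theta^3$.

Apply Assumption \ref{as:D} with $a=\fa/100$, and let $\nu$ be the Gaussian law conditioned on the good set of $x$. The law of $(x,r)$ dominates $N^{-2a}\,\nu\otimes\mathrm{Unif}[-N^{-a},N^{-a}]$. We can therefore generate the batch as follows. Each sample is \emph{marked} with probability $N^{-2a}$. A marked sample is drawn from this product law. An unmarked sample is drawn from a remainder law, which is at most twice the original law.

Number the marked samples first, by increasing $|r_k|$. Binomial tail bounds show that w.o.p.\ there are at least $2m$ of them, and that
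\begin{equation}\label{eq:rk}
|r_k|\le\theta^{-1/10}k/N,\qquad k\le2m.
\end{equation}
We condition on the marks and on the values $|r_k|$ of the marked samples, discarding outcomes of negligible probability. The samples remain independent. A marked sample has $x_k\sim\nu$, and $r_k$ has an independent uniform sign. Every $x_i$ has density at most $2$ relative to the Gaussian law, so the bounds of Lemmas \ref{lem:net} and \ref{lem:QF} persist. H\"older's inequality gives
\begin{equation}\label{eq:cov}
\|N\,\E_\nu\xi\xi^T-I\|\le N^{-c}.
\end{equation}
Since $\|\E_\nu S^2\|\prec1/N$, the matrix Bernstein and Chernoff inequalities give, for any fixed $J\subset\{1,\dots,2m\}$,
\begin{equation}\label{eq:bern}
\Big\|\sum_{i\in J}r_iS_i\Big\|\prec\theta^{9/10}(\theta^{1/2}+n^{-1/2})\le2\theta^{7/5},\qquad \Big\|\sum_{i\in J}\xi_i\xi_i^T\Big\|\prec1 .
\end{equation}
For $0\le k\le m$ define
\[
X_k=X-\sum_{i\le k}(\xi_i\xi_i^T+r_iS_i).
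\]

\subsection{Coarse scales}

\begin{lem}\label{lem:coarse}
Uniformly in $E\in\R$ and in deterministic unit vectors $v$,
\begin{equation}\label{eq:conc}
v^TG_X(\ii\eta_0)v-v^T\tM v\prec N^{-1/5},\qquad |1-\omega|\le\sqrt{N/b}+o(1).
\end{equation}
There is $c_0>0$ such that, for $E\in\B_\kappa$, w.o.p.
\begin{equation}\label{eq:coarse}
|m_{X_k}(\zeta)-s_0|\le C(|\zeta|+\theta^{1/3})\qquad(k\le m,\ |\zeta|\le c_0,\ \Im\zeta\ge\eta_0).
\end{equation}
\end{lem}

\begin{proof}
Let $\eta=\Im\zeta\ge\eta_0$ and $|\zeta|\le1$. Write $G$ for the resolvent of $X_k$ at $\zeta$, and $G_i$ for the resolvent with only the term $\xi_i\xi_i^T$ deleted. Then
\begin{equation}\label{eq:SM}
\xi_i^TG=\frac{\xi_i^TG_i}{1+\xi_i^TG_i\xi_i},\qquad \frac1{1+\xi_i^TG_i\xi_i}=1-\xi_i^TG\xi_i\prec\eta^{-1}.
\end{equation}
Remove sample $i$ altogether, and then restore its two terms in turn. By Lemma \ref{lem:net}(c), restoring $r_iS_i$ changes $v^TGv$ by $O_\prec(n^{-3/2}\eta^{-2}+n^{-2}\eta^{-3})$, and leaves $\xi_i^TG_iv\prec n^{-1}\eta^{-2}$. Restoring $\xi_i\xi_i^T$ then changes $v^TGv$ by $O_\prec(n^{-2}\eta^{-5})$. Burkholder's inequality over the original i.i.d.\ samples gives the first bound in \eqref{eq:conc}.

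Write $X_k=A+\sum_{i>k}\xi_i\xi_i^T$. Put $\gamma=(b-k)/N$, $s=m_{X_k}(\zeta)$, $\varpi=(1+s)^{-1}$, $u=\zeta-\gamma\varpi$ and $\Pi=G_A(u)$. Note that $\Im u=\eta+\gamma|\varpi|^2\Im s$. The resolvent identity reads
\[
m_A(u)-s=\frac1N\sum_{i>k}\Big(\xi_i^TG\Pi\xi_i-\frac\varpi N\Tr G\Pi\Big).
\]
Deleting $r_iS_i$ changes $G_i$ and $\Pi$ by $O_\prec(n^{-1/2}\eta^{-2})$ in norm. For $u$ in a fixed fine grid, it also makes them independent of $\xi_i$. So \eqref{eq:crude} and \eqref{eq:SM} give $\xi_i^TG_i\xi_i=s+O_\prec(n^{-1/2}\eta^{-2})$ and $\varpi\prec\eta^{-1}$. They also show that each summand is $O_\prec(n^{-1/2}\eta^{-6})$. Hence
\begin{equation}\label{eq:sce}
\Phi(s,\zeta):=s-m_A\Big(\zeta-\frac\gamma{1+s}\Big)\prec N^{-1/6}.
\end{equation}
Let $q(\lambda)=\varpi/(\lambda-u)$, and let $\langle\cdot\rangle$ be the average over the eigenvalues of $A$. Equation \eqref{eq:sce} and its imaginary part give
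\[
\langle q\rangle=1-\varpi+o(1),\qquad \gamma\langle|q|^2\rangle\le1+o(1).
\]
Taking $k=0$ and $\zeta=\ii\eta_0$ proves the second bound in \eqref{eq:conc}. Moreover
\[
\Re\partial_s\Phi=1-\gamma\Re\langle q^2\rangle\ge2\gamma\langle(\Im q)^2\rangle-o(1)\ge2\gamma(\Im\varpi)^2-o(1).
\]
Suppose $|s(\zeta_1)-s_0|\le\kappa/2$ at some point $\zeta_1$. Then $\Im u\ge c$ and $|\partial_s\Phi|\ge c$ there, and $\Phi$ is analytic and bounded on a polydisc of fixed radius about $(s(\zeta_1),\zeta_1)$. By \eqref{eq:sce} and continuity,
\[
|s(\zeta)-s(\zeta_1)|\le C(|\zeta-\zeta_1|+N^{-1/7})\qquad\text{for }|\zeta-\zeta_1|\le2c_0,\ \Im\zeta\ge\eta_0 .
\]
The choice $\zeta_1=\ii\eta_0$ proves \eqref{eq:coarse} for $k=0$. For general $k$ take $\zeta_1=\ii\theta^{1/3}$. There, interlacing and \eqref{eq:bern} give $m_{X_k}=m_X+O(\theta^{1/3})$.
\end{proof}

\subsection{Eigenvectors avoid sets of low entropy}

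\begin{lem}\label{lem:good}
Let $E\in\B_\kappa$. There is $c>0$ such that the following holds w.o.p. If $k\le m$, $|\lambda|\le\theta^{1/2}$, and $u$ is a real unit vector with $|(X_k-\lambda)u|\le\theta^{5/4}$, then $\tn u\le N^{-c}$.
\end{lem}

\begin{proof}
\emph{Reduction to a finite set.} Write $\tn u=\sup_{v\in\mathcal K}v\cdot u$. The vectors of $\mathcal K$ have length $O_\prec(1)$. We have $\|\sum_j(\nabla^2\xi(j))^2\|=\sup_{|e|=1}\|\partial_eD\xi\|_F^2$, where $\xi(j)$ are the coordinates of $\xi$. The matrix Khintchine inequality and Lemma \ref{lem:net}(b) therefore show that a standard Gaussian vector in $\R^N$ has expected seminorm $O_\prec(\sqrt n)$. By Sudakov's inequality, $\mathcal K$ has an $N^{-\alpha/3}$-net with at most $\exp(N^{1/2+\alpha})$ elements. Let $\mathcal S$ be the set of their directions.

Fix $k$ and $\lambda$, and put $\eta=\theta^{5/4}$ and $\zeta=\lambda+\ii\eta$. Let $\Xi$ have columns $\xi_{m+1},\dots,\xi_{2m}$, and write
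\[
Y=X_k-\sum_{m<i\le2m}r_iS_i=V+\Xi\Xi^T,\qquad G=G_Y(\zeta).
\]
The matrix $V$ is independent of $\Xi$, and we condition on it. By \eqref{eq:bern}, $\|Y-X_k\|=o(\eta)$. So $s=m_Y(\zeta)$ equals $s_0+o(1)$, by \eqref{eq:coarse} and the Ward identity. For $u$ as in the statement,
\[
|v\cdot u|\le|Gv|\,|(Y-\zeta)u|\le3(\eta\Im v^TGv)^{1/2}.
\]
It is thus enough to prove $\eta|v^TGv|\le N^{-c}$ simultaneously for all $v\in\mathcal S$.

Choose $\varpi$ within $N^{-10}$ of $(1+s)^{-1}$ from a deterministic grid of polynomial size. By a union bound we may treat it as deterministic. Put $\Pi=G_V(\zeta-\theta\varpi)$, $p=\Pi v$ and $w=Gv$. Then $\|\Pi\|\le C/\theta$. Interlacing and \eqref{eq:coarse} give $N^{-1}\Tr\Pi^*\Pi\le C/\theta$. The resolvent identity is
\begin{equation}\label{eq:id}
v^TGv=v^T\Pi v-\sum_{i=m+1}^{2m}(\xi_i\cdot p)(\xi_i\cdot w)+\theta\varpi\,p\cdot w .
\end{equation}

\emph{Estimates that do not involve $v$.} Split the columns into $\lfloor N^\alpha\rfloor$ groups $J$ of nearly equal size. Let $G_J$ be the resolvent with group $J$ removed. We claim that
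\begin{equation}\label{eq:group}
\|\Xi_J^TG_J\Xi_J-sI\|\prec N^{-\alpha/2}\eta^{-1}.
\end{equation}
The diagonal is controlled by \eqref{eq:crude} and interlacing. The off-diagonal part is four times the average, over all partitions $J=J_1\cup J_2$, of the block $\Xi_{J_1}^TG_J\Xi_{J_2}$. Given $G_J$ and $\Xi_{J_2}$, the rows of this block are independent. They have squared lengths $O_\prec(|J|/(N\eta^2))$, and second moment matrices of norm $O_\prec(1/(N\eta^2))$. The matrix Chernoff inequality bounds the block by $O_\prec(\eta^{-1}\sqrt{|J|/N})$ in every $L^p$. Minkowski's inequality gives \eqref{eq:group}.

Next we have $\Xi_I^TG\Xi_I=1-(1+\Xi_I^TG_I\Xi_I)^{-1}$ for any set $I$ of columns. Applied to pairs, this gives $\xi_i^TG\xi_i=O(1)$ and $\xi_i^TG\xi_j\prec N^{-1/2}\eta^{-1}$ for $i\ne j$. Similarly $\xi_i^T\Pi^*\Pi\xi_i\le C/\theta$ and $\xi_i^T\Pi^*\Pi\xi_j\prec N^{-1/2}\theta^{-2}$. Summing rows and using the Ward identity, we find that w.o.p.
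\begin{equation}\label{eq:sparse}
\|G\Xi_I\|^2\le C/\eta,\qquad\|\Pi\Xi_I\|^2\le C/\theta\qquad\text{for every $I$ with }|I|\le N^{1/2-\alpha}.
\end{equation}

\emph{The union bound.} Put $w_J=G_Jv$. Call $i\in J$ \emph{exceptional} for $v$ if $\sqrt N|\xi_i\cdot p|>N^{1/50}|p|$ or $\sqrt N|\xi_i\cdot w_J|>N^{1/50}|w_J|$. The vectors $p$ and $w_J$ are independent of group $J$. By \eqref{eq:tail}, that group has more than $N^{1/2-2\alpha}$ exceptional indices with probability at most $\exp(-N^{1/2+2\alpha}/2)$. Outside an event of the same probability, Hoeffding's inequality and \eqref{eq:cov} give
\begin{equation}\label{eq:hoeff}
\Big|\sum_{\substack{i\in J\\ \text{not exceptional}}}(\xi_i\cdot p)(\xi_i\cdot w_J)-\frac{|J|}Np\cdot w_J\Big|\le C\Big(N^{-1/5}+N^{-c}\frac{|J|}N\Big)|p||w_J| .
\end{equation}
Both statements therefore hold w.o.p.\ for all $J$ and all $v\in\mathcal S$.

By \eqref{eq:sparse}, the exceptional indices contribute at most $C(\theta\eta)^{-1/2}$ to the sum in \eqref{eq:id}. For the other indices use $\Xi_J^Tw_J=(1+\Xi_J^TG_J\Xi_J)\Xi_J^Tw$. With \eqref{eq:group} this gives
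\[
|\Xi_J^Tw-\varpi\Xi_J^Tw_J|\prec N^{-\alpha/2}\eta^{-1}|\Xi_J^Tw|.
\]
Since $\|\Xi\|\prec1$, Cauchy--Schwarz shows that replacing each $\xi_i\cdot w$ by $\varpi\,\xi_i\cdot w_J$ costs $O_\prec(N^{-\alpha/2}\eta^{-3})=o(1)$ in total. Also $p\cdot(w_J-w)=(\Xi_J^TGp)\cdot(\Xi_J^Tw_J)$, so
\[
\sum_J\frac{|J|}N|p\cdot(w_J-w)|\prec N^{-\alpha}\eta^{-3}=o(1).
\]
By \eqref{eq:hoeff}, the non-exceptional terms thus cancel $\theta\varpi\,p\cdot w$ up to $o(1)+CN^{-c}/\eta$. We conclude that $\eta|v^TGv|\le C(\eta/\theta)^{1/2}+CN^{-c}$ for all $v\in\mathcal S$. Since $\eta/\theta=\theta^{1/4}$, this is the required bound.
\end{proof}

\subsection{Restoring one sample at a time}

The next lemma is used in two settings, so its $m$ and $X_k$ are generic. Let $X_m$ be deterministic, let $\theta=m/N$, and let $X_{k-1}=X_k+\xi_k\xi_k^T+r_kS_k$ with independent increments. Fix $\eps>0$ and $\Lambda\in[N^{-\eps/2},N^{-c}]$. The two settings are as follows.
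\begin{enumerate}
\item[(I)] The increments come from marked samples, $\theta\ge N^{-1/10}$ and $|r_k|\le\theta^{-1/4}k/N$. The number $\Lambda$ exceeds $\theta^{1/4}$ and the error in \eqref{eq:cov}. W.o.p., each unit eigenvector of each $X_k$ with eigenvalue in $[-\theta^{2/3},\theta^{2/3}]$ has $\tn u\le\Lambda^2$.
\item[(II)] $\xi_k\sim\cN(0,I/N)$ and $r_k=0$.
\end{enumerate}

\begin{lem}\label{lem:descent}
Let $E\in\B_\kappa$ and $D_0=\{\zeta:|\Re\zeta|\le\theta,\ N^{-1+\eps}\le\Im\zeta\le\theta\}$. Suppose that $m_{X_m}(\zeta-\theta\omega)-s_0\prec\Lambda$ on $D_0$. In either setting, uniformly in $\zeta\in D_0$ and in deterministic real $v$,
\[
v^TG_{X_0}(\zeta)v-v^TG_{X_m}(\zeta-\theta\omega)v\prec\Lambda\,\Im v^TG_{X_m}(\zeta-\theta\omega)v .
\]
\end{lem}

\begin{proof}
Put $\zeta_k=\zeta-k\omega/N$, $D_k=D_0-k\omega/N$ and $s_k=m_{X_k}$ for $k\geq1$. Then $\Im\zeta_k\asymp\Im\zeta+k/N$, so
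\begin{equation}\label{eq:sums}
\sum_k(N\Im\zeta_k)^{-1}\le C\log N,\qquad\sum_k(N\Im\zeta_k)^{-2}\le CN^{-\eps}.
\end{equation}
Run $k$ downwards from $m$. Stop when $\sup_{D_k}|m_{X_k}-s_0|>\Lambda^{3/4}$ or, in setting (I), when the eigenvector bound fails. Consider a step before stopping, and condition on $X_k$. Write $G=G_{X_k}(\zeta_k)$, $\eta=\Im\zeta_k$ and $w=Gv$, and drop the index from $\xi_k,r_k,S_k$.

First, $\xi^TG\xi=s_k(\zeta_k)+O_\prec(\Lambda)$. In setting (II) this is the usual Gaussian estimate, since $N^{-1}\|G\|_F\le C(N\eta)^{-1/2}$. In setting (I), let $A$ be the part of $G$ belonging to eigenvalues within $\theta$ of $\Re\zeta_k$. As $\Im s_k$ is bounded on $D_k$, a dyadic sum gives $\Tr|A|\le CN\log N$. Apply \eqref{eq:fine} to $A$, and \eqref{eq:crude} to $G-A$, which has norm at most $1/\theta$. In both settings it follows that $|G\xi|^2\prec1/\eta$.

Let $B=rS-\omega/N$ and $\hat G=(G^{-1}+B)^{-1}$. We have $|r|\le C\theta^{-1/4}\eta$ and $\eta\le C\theta$. Lemma \ref{lem:net}(c) therefore gives
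\[
\|B\|\prec\Lambda\eta,\qquad|Bw|\prec\Lambda(\eta/N)^{1/2}|w| .
\]
The resolvent identity now yields
\begin{gather*}
v^T\hat Gv=v^TGv-w^TBw+O_\prec(\Lambda|w|^2/N),\\
\xi^T\hat Gv=\xi\cdot w+O_\prec(\Lambda|w|N^{-1/2}),\qquad\xi^T\hat G\xi=s_k(\zeta_k)+O_\prec(\Lambda).
\end{gather*}
Now $G_{X_{k-1}}(\zeta_{k-1})=(\hat G^{-1}+\xi\xi^T)^{-1}$. With $\omega_k=(1+s_k(\zeta_k))^{-1}$, the Sherman--Morrison formula shows that the increment of $v^TGv$ in this step is
\begin{equation}\label{eq:incr}
-\omega_k\big[(\xi\cdot w)^2-\E(\xi\cdot w)^2\big]-r\,w^TSw+\frac{\omega-\omega_k}Nv^TG^2v+O_\prec\Big(\frac{\Lambda\Im v^TGv}{N\eta}\Big).
\end{equation}
The first two terms are martingale differences, the second because $r$ has a random sign. In every $L^p$ they are $O_\prec((N\eta)^{-1})\Im v^TGv$ and, in setting (I), $O_\prec(\theta^{-1/4}n^{-3/2})\Im v^TGv$.

Average \eqref{eq:incr} over an orthonormal basis of vectors $v$. By Burkholder's inequality and \eqref{eq:sums}, the martingale and error terms sum to $O_\prec(\Lambda)$. The third term becomes $(\omega-\omega_k)s_k'(\zeta_k)/N$. Along the horizontal line through $\zeta_k$ in $D_k$ we have $|s_k''|\le C\eta^{-2}$. A difference quotient with step $\Lambda^{3/8}\eta$ then gives $|s_k'|\le C\Lambda^{3/8}/\eta$. Since $|\omega-\omega_k|\le C\Lambda^{3/4}$, the third terms sum to $O(\Lambda^{9/8}\log N)$.

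Hence $\sup_{D_k}|m_{X_k}-s_0|\prec\Lambda$ up to and including the stopping index, and w.o.p.\ the process never stops. In particular $\omega-\omega_k\prec\Lambda$. Since $|v^TG^2v|\le\Im v^TGv/\eta$, the third term of \eqref{eq:incr} can now be absorbed into the error for each individual $v$. Stop also when $\Im v^TGv$ exceeds twice its initial value, and sum \eqref{eq:incr} again. This proves the lemma.
\end{proof}

\subsection{Main result}

Let $\mathcal D=\{\zeta:|\Re\zeta|\le\eta_0,\ N^{-1}\le\Im\zeta\le\eta_0\}$.

\begin{prop}\label{prop:pencil}
Let $E\in\B_\kappa$. Then $\|\tM\|\prec1$. There is $c>0$ such that, uniformly in $k\le N^{\fa/10}$, $\zeta\in\mathcal D$ and deterministic unit vectors $v,v'$,
\begin{equation}\label{eq:pencil}
v^TG_{X_k}(\zeta)v'-v^T\tM v'\prec N^{-c}+(N\Im\zeta)^{-1/2}.
\end{equation}
\end{prop}

\begin{proof}
Condition on $X_m$, and apply Lemma \ref{lem:descent} to the samples $k+1,\dots,m$, renumbered from $1$. Its hypotheses hold with $\Lambda=N^{-c}+N^{-\eps/2}$, where $c$ does not depend on $\eps$. This follows from \eqref{eq:rk}, \eqref{eq:coarse} and Lemma \ref{lem:good}. For $\zeta\in\mathcal D$ the starting point is $-\theta\omega+O(\eta_0)$. Writing $\Omega=v^TG_{X_m}(-\theta\omega)v$, we obtain
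\[
v^TG_{X_k}(\zeta)v=\Omega+O_\prec(\Lambda\Im\Omega),\qquad\Im\zeta\ge N^{-1+\eps}.
\]
Take $k=0$ and $\zeta=\ii\eta_0$, and use \eqref{eq:conc}. This gives $v^T\tM v=\Omega+O_\prec(\Lambda\Im\Omega+N^{-1/5})$, and so $\|\tM\|\le CN^{\fa}$. But $\tM$ does not depend on $\fa$, which may be taken arbitrarily small. Hence $\|\tM\|\prec1$, and then $\Omega\prec1$ for our fixed $\fa$.

Polarisation and the freedom in $\eps$ now give \eqref{eq:pencil}. Below height $N^{-1+\eps}$ we use that $y|v^TG(x+\ii y)v|$ increases with $y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
By polarisation take $v=v'$ real. Put $\eta_*=N^{-1+\eps/2}$ and
\[
F(z)=v^T(H-z-\ii\eta_*\Sigma)^{-1}v .
\]
This function is analytic and bounded by $C/\eta_*$ on the closed upper half-plane. If $|E'-E|\le\eta_0^3$, then $\|\tM(E')-\tM(E)\|\le C\eta_0$, so $E'\in\B_{\kappa/2}$. Proposition \ref{prop:pencil} gives $|F(E')-v^TM(E)v|\le N^{-c}$ for all such $E'$. Seen from $E+\ii\eta$, the rest of the real line has harmonic measure $O(N^{-1/100})$. As $\log|F-v^TMv|$ is subharmonic, $|F(E+\ii\eta)-v^TMv|\le2N^{-c}$.

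It remains to remove $\eta_*$. Let $\tilde v=T^{1/2}v$ and
\[
w=(X-\ii\eta T)^{-1}\tilde v,\qquad w_*=(X-\ii\eta T-\ii\eta_*)^{-1}\tilde v,\qquad F_0=\tilde v\cdot w=v^T(H-E-\ii\eta)^{-1}v .
\]
Then $F(E+\ii\eta)-F_0=\ii\eta_*\,w_*\cdot w$. Taking imaginary parts of $F$ and $F_0$ gives $\eta_*|w_*|^2\prec1$ and $\eta|T^{1/2}w|^2=\Im F_0$.

Let $P$ be the spectral projection of $X$ on $[-\theta^{5/4},\theta^{5/4}]$. The equation for $w$ gives $|(1-P)w|\le C\theta^{-5/4}(1+\eta|w|)$. Lemma \ref{lem:good} gives $|P_*Pw|\le|Pw|/2$, so $|Pw|\prec|T^{1/2}Pw|$. Together these yield $|w|\prec|T^{1/2}w|+\theta^{-5/4}$, and so $\eta|w|^2\prec1+\Im F_0$. Therefore
\[
|F(E+\ii\eta)-F_0|\prec N^{-\eps/4}(1+\Im F_0)^{1/2}.
\]
This gives first $F_0\prec1$, and then the local law. Delocalisation follows from the inequality $(v\cdot\psi)^2\le2\eta\Im F_0$ for eigenvalues within $\eta$ of $E$, and a union bound over a net of energies.
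\end{proof}

\section{Universal local statistics}\label{sec:univ}

Let $c_1\le1/10$ be an exponent valid in \eqref{eq:cov}, Lemma \ref{lem:good} and \eqref{eq:pencil}, and such that $\nu$ is within total variation distance $N^{-c_1}$ of the Gaussian law. From now on fix
\[
\eps=\min(\fa/10,c_1/1000),\qquad\delta=\eps/1000,\qquad m_1=\lfloor N^\eps\rfloor,\qquad t=m_1/N .
\]
Fix finitely many deterministic real vectors $v_i$ of bounded length. Fix also finitely many real symmetric matrices $B$ with $\|B\|\prec1$ and $\Tr B\Im\tM=0$.

We condition on $V=X_{m_1}$. Outside an event of probability $o(1)$, we may regard $V$ as a deterministic matrix with the following properties.
\begin{enumerate}
\item[(V1)] On $\mathcal D$, the quantities $m_V-s_0$, $\ v_i^T(G_V-\tM)v_{i'}$ and $N^{-1}\Im\Tr BG_V$ are all $O_\prec(N^{-c_1}+(N\Im\zeta)^{-1/2})$.
\item[(V2)] $\|V\|\le N^C$, and $\Im m_V(\zeta)\asymp1$ for $|\Re\zeta|\le\eta_0\le\Im\zeta\le10$.
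\item[(V3)] Unit eigenvectors of $V$ with eigenvalue in $[-\eta_0,\eta_0]$ have $\tn u\le N^{-c_1}$.
\end{enumerate}
Here (V1) is Proposition \ref{prop:pencil}, after diagonalising $B$. Property (V2) follows from \eqref{eq:coarse} and Harnack's inequality, and (V3) is Lemma \ref{lem:good}. We work in an eigenbasis, so that $V=\mathrm{diag}(d_1,\dots,d_N)$.

\subsection{Intermediate results on Gaussian perturbations of low rank}

Let $Z$ be an $N\times m_1$ matrix with independent $\cN(0,1/N)$ entries, and let $Y=V+ZZ^T$. Label its eigenvalues $\lambda_j$ by increasing modulus. Let $u_j$ be its unit eigenvectors, with random signs, and let $J=\{j:|\lambda_j|\le N^{-1+\delta}\}$.

Put $\pi_p=t/(d_p^2+t^2)$. Lemma \ref{lem:descent} in setting (II), applied to $V$ and its translates, shows that $m_Y=s_0+o(1)$ for $|\Re\zeta|\le\eta_0/2$ and $N^{-1+\delta/2}\le\Im\zeta\le t$. Above height $t$, interlacing gives $m_Y=m_V+O(t/\Im\zeta)$. The same lemma, with an arbitrarily small exponent, also gives
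\begin{equation}\label{eq:Ybounds}
\Im G_Y(\zeta)_{pp}\prec\pi_p,\qquad\Im m_Y(\zeta)+\Im v_i^TG_Y(\zeta)v_i\prec1
\end{equation}
for $|\Re\zeta|\le t$ and $N^{-1}\le\Im\zeta\le t$. Write $|G|=|G_Y(\ii/N)|$. Dyadic summation over the height, and evaluation at $\lambda_j+\ii/N$, give
\begin{equation}\label{eq:absG}
|G|_{pp}\prec1/t,\qquad\Tr|G|\prec N,\qquad|J|\prec N^\delta,\qquad u_j(p)^2\prec\pi_p/N\quad(j\in J).
\end{equation}
We shall use the scales $\eta_1=N^{-1+\eps/2}$ and $\ell=tN^{\eps/40}$, and the index set $\mathcal I=\{p:|d_p|\le\ell\}$. By (V1),
\begin{equation}\label{eq:pi}
\sum_p\pi_p\le CN,\qquad\sum_{p\notin\mathcal I}\pi_p\le CN^{1-\eps/40}.
\end{equation}

We need the following case of \cite[Theorem 2.2]{LSY19}. Let $A$ be deterministic with $\|A\|\le N^C$. Suppose $\Im m_A(x+\ii y)\asymp1$ for $|x|\le\eta_0/2$ and $N^{-1+\delta/2}\le y\le10$. Add to $A$ a GOE matrix with off-diagonal variance $\vartheta_*/N$, where $\vartheta_*=N^{-1+\delta}$. At any energy $|x|\le\eta_0/4$, the correlation functions of the sum, rescaled by the density of the free convolution at $x$, converge to those of the GOE. Since $\mathrm{Sine}_1$ is determined by its correlation functions, the point processes also converge.

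\begin{lem}\label{lem:sine}
The point process $\{N\pi^{-1}(\Im s_0)\lambda_j\}_j$ converges to $\mathrm{Sine}_1$.
\end{lem}

\begin{proof}
Take $0\le f\in C_c^\infty(\R)$, and put
\[
\Phi(V)=\E_Z\exp\big(-\Tr f(N(V+ZZ^T))\big).
\]
Let $\Gamma_\vartheta$ be a symmetric matrix Brownian motion with variances $(1+\delta_{pq})\vartheta/N$. Put $V_\vartheta=V+\Gamma_\vartheta+\vartheta\Re s_0$. We shall show that
\begin{equation}\label{eq:flow}
\frac d{d\vartheta}\E\Phi(V_\vartheta)\prec N^{1-\eps/40},\qquad0\le\vartheta\le\vartheta_* .
\end{equation}

By It\^o's formula, $m=m_{V_\vartheta}(\zeta)$ has drift $(m-\Re s_0)m'+m''/(2N)$ and quadratic variation at rate at most $2\Im m/(N^2(\Im\zeta)^3)$. While $m$ stays bounded, the drift is $O(1/\Im\zeta)$. A stopping argument gives $m_{V_\vartheta}=s_0+O_\prec(N^{-\eps/4})$ on $\mathcal D\cap\{\Im\zeta\ge\eta_1\}$. Above height $\eta_0$ the change in $m$ is $o(1)$, because $\|V_\vartheta-V\|\prec\vartheta^{1/2}$. So \eqref{eq:pi} and the bounds on $\Im G_{pp}$ and $|G|$ hold w.o.p.\ with $V_\vartheta$ in place of $V$. The derivatives of $\Phi$ are polynomially bounded. It therefore suffices to estimate the generator at a diagonal matrix with these properties, which we again call $V$.

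Let $\Phi_p$ be the derivative of $\Phi$ in the direction $e_pe_p^T$. Let $\Phi_{pq}$ be its second derivative in the direction $e_pe_q^T+e_qe_p^T$. The generator applied to $\Phi$ is
\[
\frac1{4N}\sum_{p,q}\Phi_{pq}+\Re s_0\sum_p\Phi_p .
\]
The divided difference of $f'$ at $(x,y)$ is at most $C(1+x^2)^{-1}(1+|y|)^{-1}$, plus the same with $x$ and $y$ exchanged. Writing $G=G_Y(\ii/N)$, the usual perturbation formulae give
\[
|\Phi_p|\le C\,\E\Im G_{pp}\prec\pi_p,\qquad|\Phi_{pq}|\le C\,\E\big(\Im G_{pp}|G|_{qq}+\Im G_{qq}|G|_{pp}\big).
\]
The function $\Phi$ is invariant under orthogonal conjugation. Differentiating twice along a rotation of the $(p,q)$ plane gives
\[
(d_p-d_q)^2\Phi_{pq}=2(d_p-d_q)(\Phi_p-\Phi_q).
\]
Define $\chi_{pq}=(d_p-d_q)^2/((d_p-d_q)^2+\eta_1^2)$ if $p$ or $q$ lies in $\mathcal I$, and $\chi_{pq}=0$ otherwise.

Consider first $\sum(1-\chi_{pq})\Phi_{pq}$. Pairs with both indices outside $\mathcal I$ contribute $O_\prec(N^{2-\eps/40})$, by \eqref{eq:pi} and $\Tr|G|\prec N$. Over the remaining pairs, $\sum_q(1-\chi_{pq})\le CN\eta_1$ for each $p$. They therefore contribute $O_\prec(N^2\eta_1/t)$.

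The rotation identity evaluates the rest:
\[
\frac1{4N}\sum_{p,q}\chi_{pq}\Phi_{pq}=-\sum_{p\in\mathcal I}\Phi_p\Re m_V(d_p+\ii\eta_1)+\frac1N\sum_{p\notin\mathcal I}\Phi_p\sum_{q\in\mathcal I}\frac{d_p-d_q}{(d_p-d_q)^2+\eta_1^2}.
\]
The last inner sum is $O(N\log N)$, because the $d_q$ with $q\in\mathcal I$ have bounded density on the scale $\eta_1$. By \eqref{eq:pi}, the right side is $-\Re s_0\sum_p\Phi_p+O_\prec(N^{1-\eps/40})$. This proves \eqref{eq:flow}.

Integrating \eqref{eq:flow}, we see that $Y$ and $Y+\Gamma_{\vartheta_*}+\vartheta_*\Re s_0$ have the same microscopic Laplace functionals up to $o(1)$. Apply \cite{LSY19} conditionally on $Y$, at the energy $x=-\vartheta_*\Re s_0$. The Stieltjes transform of the free convolution there solves $m=m_Y(x+\ii0+\vartheta_*m)$. The right side maps a disc of radius $o(1)$ about $s_0$ into itself, so the solution lies in that disc. The density is thus $\pi^{-1}\Im s_0+o(1)$.
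\end{proof}

\begin{lem}\label{lem:vectors}
With probability $1-o(1)$, $|u_j^TBu_l|\le N^{-10\delta}$ for all $j,l\in J$ and each of the fixed matrices $B$. For fixed $k$, the array $(\sqrt N\,v_i\cdot u_j)_{i,\,j\le k}$ is at bounded-Lipschitz distance $o(1)$ from the centred Gaussian array with covariance $\delta_{jj'}C_{ii'}$, where $C_{ii'}=v_i^T\Im\tM v_{i'}/\Im s_0$.
\end{lem}

\begin{proof}
Let $a_p$ denote either $B_{pp}$ or $Nv_i(p)v_{i'}(p)-C_{ii'}$. We first show that, with probability $1-o(1)$,
\begin{equation}\label{eq:diag}
\Big|\sum_pa_pu_j(p)u_l(p)\Big|\le N^{-\eps/50}\qquad(j,l\in J).
\end{equation}
By (V1), for $\zeta\in\mathcal D$,
\begin{equation}\label{eq:weights}
\frac1N\sum_p|a_p|\Im\frac1{d_p-\zeta}\prec1,\qquad\frac1N\sum_pa_p\Im\frac1{d_p-\zeta}\prec N^{-c_1}+(N\Im\zeta)^{-1/2}.
\end{equation}
The first bound gives $a_p\prec1$ on $\mathcal I$. Taken at $\zeta=\ii\ell$ and combined with \eqref{eq:absG}, it also shows that the indices outside $\mathcal I$ contribute $O_\prec(N^{-\eps/40})$ to \eqref{eq:diag}.

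Divide $[-\ell,\ell]$ into intervals of length of order $\eta_1$. This divides $\mathcal I$ into blocks of size $O(N\eta_1)$. Integrate the second bound in \eqref{eq:weights} over one interval, at height $N^{-1+\eps/4}$. By the first bound, the error from smoothing the endpoints is $O_\prec(N^{\eps/4})$. Hence the sum of $a_p$ over each block is $O_\prec(N\eta_1N^{-\eps/8})$.

Let $R=(1+N^2Y^2)^{-1}=N^{-1}\Im G_Y(\ii/N)$. By \eqref{eq:absG}, the entries of $G_Y(\ii/N)$ are $O_\prec(1/t)$, so $R_{pq}\prec1/m_1$. Suppose $p,p'$ lie in one block and $q$ lies outside it. The rows of $Z$ are exchangeable. So $\E R_{p'q}^2$ equals $\E R_{pq}^2$ computed with $d_p$ and $d_{p'}$ exchanged. That exchange alters two diagonal entries by $O(\eta_1)$, and hence each resolvent entry by $O_\prec(\eta_1/t^2)$. Thus
\[
\E R_{pq}^2-\E R_{p'q}^2\prec N^{-\eps/2}m_1^{-2}.
\]
Let $A=\mathrm{diag}(a_p\mathbf 1_{p\in\mathcal I})$. Summing over $p$ block by block, and bounding the block of $q$ trivially, gives
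\[
\E\Tr ARAR=\sum_{p,q\in\mathcal I}a_pa_q\E R_{pq}^2\prec(\ell/t)^2N^{-\eps/8}+\ell\eta_1/t^2\prec N^{-3\eps/40}.
\]
Now $\sum_{j,l\in J}(u_j^TAu_l)^2\le4N^{4\delta}\Tr ARAR$, so Markov's inequality proves \eqref{eq:diag}.

The law of $Y$ is invariant under conjugation by diagonal sign matrices. We may therefore replace $u_j(p)$ by $\epsilon_pu_j(p)$, with independent uniform signs $\epsilon_p$, and condition on $Y$. The diagonal part of $u_j^TBu_l$ is bounded by \eqref{eq:diag}. The off-diagonal part has mean zero and variance at most $2\|B\|^2\max_pu_l(p)^2\prec N^{-\eps}$. Chebyshev's inequality and a union bound over $J^2$ prove the first claim.

Finally, $\sqrt N\,v_i\cdot u_j=\sum_p\epsilon_p\sqrt Nv_i(p)u_j(p)$ is a sum of independent terms. By Lemma \ref{lem:sine}, $\{1,\dots,k\}\subset J$ with probability $1-o(1)$. By \eqref{eq:diag}, the conditional covariances are $\delta_{jj'}C_{ii'}+O(N^{-\eps/50})$. Each term is $O_\prec(N^{-\eps/80})$, by the bounds above inside and outside $\mathcal I$. Lyapunov's central limit theorem gives the second claim.
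\end{proof}

\subsection{Main result}

We now replace the $m_1$ best-fitted marked samples by Gaussian vectors.

\begin{lem}\label{lem:couple}
The matrices $X$ and $Y$ can be coupled so that, with probability $1-o(1)$, their resolvents at $\ii/N$ satisfy
\[
\|G_X-G_Y\|\le N^{1-\eps},\qquad|(G_X-G_Y)v_i|\le N^{1/2-\eps}.
\]
\end{lem}

\begin{proof}
Let $\Xi$ have columns $\xi_1,\dots,\xi_{m_1}$. By \eqref{eq:rk} and Lemma \ref{lem:net}(c), $\|X-V-\Xi\Xi^T\|\le N^{-6/5}$ w.o.p. By the resolvent identity and \eqref{eq:Ybounds}, it suffices to prove the lemma for $V+\Xi\Xi^T$ in place of $X$, with $2\eps$ in place of $\eps$.

Put $k_*=N^{c_1/10}$, and let $P$ be the spectral projection of $V$ on $[-k_*/N,k_*/N]$. Its rank is $O(k_*)$. Theorem 7.1 of \cite{NPR09} concerns a centred vector $(F_p)$ of twice differentiable Gaussian functionals with identity covariance. It bounds the Wasserstein-1 distance to a standard Gaussian vector by
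\[
C\sum_p(\E\|\nabla^2F_p\|^4)^{1/4}\sum_q(\E|\nabla F_q|^4)^{1/4}.
\]
For $\sqrt NP\xi$ this is $O_\prec(k_*^2N^{-c_1})$, by (V3). Passing from the Gaussian law to $\nu$ costs $N^{-c_1}$ in total variation. We can thus couple each $\xi_j$ to the column $Z_j$, independently over $j$, so that with probability $1-o(1)$
\[
|P(\xi_j-Z_j)|\le N^{-1/2-c_1/2}\qquad\text{for all }j\le m_1 .
\]

Write $G=G_V(\ii/N)$ and $G^\perp=G(1-P)$, and let $v$ be one of the $v_i$. By (V1) at heights $1/N$ and $k_*/N$,
\[
N^{-1}\|G\|_F^2+|Gv|^2\prec N,\qquad N^{-1}\|G^\perp\|_F^2+|G^\perp v|^2\prec N/k_* .
\]
For deterministic $A$ we have $|A\xi_j|+|AZ_j|\prec N^{-1/2}\|A\|_F$. Splitting $G=GP+G^\perp$ therefore gives
\begin{align*}
|GZ_j|&\prec N^{1/2},&|G(\xi_j-Z_j)|&\prec(N/k_*)^{1/2},\\
v^TGZ_j&\prec1,&v^TG(\xi_j-Z_j)&\prec k_*^{-1/2}.
\end{align*}
Both $\xi_j^TG^\perp\xi_l$ and $Z_j^TG^\perp Z_l$ equal $\delta_{jl}N^{-1}\Tr G^\perp+O_\prec(k_*^{-1/2})$. For $j\ne l$ this follows from independence. For $\xi_j^TG^\perp\xi_j$, use \eqref{eq:fine} and (V3) on $\{|d_p|\le\eta_0\}$, and \eqref{eq:crude} elsewhere. The parts involving $GP$ are compared using the coupling. Altogether, the entries of $\Xi^TG\Xi-Z^TGZ$ are $O_\prec(k_*^{-1/2})$.

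By (V1), at least $2m_1$ of the $d_p$ lie in $[-Ct,Ct]$, and for these $\Im G_{pp}\ge cN/m_1^2$. The corresponding rows of $Z$ have least singular value at least $c\sqrt t$ w.o.p. Hence $\Im Z^TGZ\ge c/m_1$, and $\|(1+Z^TGZ)^{-1}\|\le Cm_1$. Insert these estimates into
\[
G_Y=G-GZ(1+Z^TGZ)^{-1}Z^TG
\]
and the same formula for $\Xi$. The two resolvents differ by $O_\prec(m_1^4k_*^{-1/2}N)$ in norm, and by $O_\prec(m_1^4k_*^{-1/2}N^{1/2})$ when applied to $v$. Since $m_1^4k_*^{-1/2}\le N^{-3\eps}$, the lemma follows.
\end{proof}

It remains to return from the Fisher metric to the Euclidean one. By Lemma \ref{lem:vectors}, $T$ acts almost as a scalar on the eigenvectors near the origin. QUE plays a similar role in the mean-field reduction of Bourgade, Erd\H{o}s, Yau and Yin \cite{BEYY17}.

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Put
\[
\tau=\frac{\Tr T\Im\tM}{\Tr\Im\tM}=\frac{\pi\rho(E)}{\Im s_0}.
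\]
Since $\Tr P_*\Im\tM\prec n$, Lemma \ref{lem:net} gives $(\log N)^{-C}\le\tau\le C$. Let $\langle A\rangle=\Tr A\Im M/\Tr\Im M$. We apply the preceding lemmas to the vectors $\tilde v=T^{1/2}v$, where $v$ runs over the vectors of the theorem, and to the matrices
\[
B=T/\tau-I,\qquad B_A=T^{1/2}(A-\langle A\rangle)T^{1/2}/\tau .
\]
All estimates below are on an event of probability $1-o(1)$.

Let $Q=\sum_{j\in J}u_ju_j^T$, and take resolvents at $\ii/N$. By \eqref{eq:Ybounds} at heights $N^{-1}$ and $N^{-1+\delta}$, and by Lemma \ref{lem:couple}, we have $|G_Y\tilde v|\prec N^{1/2}$ and
\begin{equation}\label{eq:approx}
\|G_X-G_YQ\|\prec N^{1-\delta},\qquad|(G_X-G_YQ)\tilde v|\prec N^{(1-\delta)/2}.
\end{equation}
Lemma \ref{lem:vectors} gives $\|QBQ\|\prec N^{-9\delta}$. So the matrix $\Theta=\ii G_XB/N$ satisfies
\[
\|\Theta\|\prec1,\qquad\|\Theta^2\|\prec N^{-\delta},\qquad\|\Theta G_X\|\prec N^{1-\delta},\qquad|\Theta G_X\tilde v|\prec N^{(1-\delta)/2}.
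\]
In particular $(1-\Theta)^{-1}=(1+\Theta)(1-\Theta^2)^{-1}$ has norm $O_\prec(1)$. It follows that \eqref{eq:approx} remains true with $G_X$ replaced by
\[
\big(X-\ii T/(N\tau)\big)^{-1}=G_X+(1-\Theta)^{-1}\Theta G_X .
\]
Multiply on both sides by $(N\tau)^{-1/2}T^{1/2}$. With $\phi_j=\tau^{-1/2}T^{1/2}u_j$, the result is
\begin{equation}\label{eq:final}
\mathcal R:=\big(N\tau(H-E)-\ii\big)^{-1}=\sum_{j\in J}\frac{\phi_j\phi_j^T}{N\lambda_j-\ii}+\mathcal E,\qquad\|\mathcal E\|\prec N^{-\delta},\quad|\mathcal Ev|\prec N^{-(1+\delta)/2}.
\end{equation}

The Gram matrix of the $\phi_j$ is within $O_\prec(N^{-9\delta})$ of the identity in norm. After orthonormalising them, \eqref{eq:final} compares two normal matrices at distance $O_\prec(N^{-\delta})$. By Lemma \ref{lem:sine}, with probability $1-o(1)$ the points $N\lambda_j$ in any fixed interval are at least $1/\log N$ apart. Comparing Riesz projections therefore matches them bijectively with eigenvalues of $N\tau(H-E)$, and gives, for suitable signs,
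\[
N\tau(\mu_j-E)=N\lambda_j+O_\prec(N^{-\delta}),\qquad|\psi_j-\phi_j|\prec N^{-\delta}.
\]
Since $\rho=\tau\Im s_0/\pi$, Lemma \ref{lem:sine} gives (i). Next, $\phi_j^T(A-\langle A\rangle)\phi_l=u_j^TB_Au_l$, so Lemma \ref{lem:vectors} gives (ii).

For (iii), note that $|\mathcal Rv|\prec N^{-1/2}$. Hence \eqref{eq:final} gives
\[
\frac{\psi_j\cdot v}{N\tau(\mu_j-E)-\ii}=\psi_j^T\mathcal Rv=\frac{\phi_j\cdot v}{N\lambda_j-\ii}+O_\prec(N^{-(1+\delta)/2}).
\]
So $\sqrt N\,v\cdot\psi_j=\tau^{-1/2}\sqrt N\,\tilde v\cdot u_j+o(1)$. The estimates in the central limit theorem of Lemma \ref{lem:vectors} gain powers of $N$, so they absorb the logarithmic factor $\tau^{-1/2}$. The covariance is $v_i^T\Im Mv_{i'}/(\tau\Im s_0)$, as claimed.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have proved an anisotropic local law, GOE bulk statistics and QUE for the full Hessian of a deep network, starting from the definition of the network and its loss. This establishes, for a concrete class of DNNs, the behaviour observed in \cite{BGK22} and the kind of local law anticipated in \cite{BKM+22}. The proof also suggests why the local statistics are so insensitive to the architecture. Almost all samples serve only to set the deterministic equivalent. The microscopic structure is then imposed by a vanishing fraction of well-fitted samples, each of which acts essentially through a rank one term.

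\medskip
Several limitations remain. The error $N^{-c}$ in the local law is not optimised, and we say nothing about edges or outliers. The weights must be independent of the batch. They may come from training on other data, provided that Assumption \ref{as:W} holds, but we have verified that assumption only for random weights. We have bounded the size of the bulk from below only when the residuals are conditionally centred. Finally, the argument needs samples at which the first derivative of the loss is much smaller than the second. Noisy regression supplies these and the cross-entropy loss does not, so classification will require a further idea.

\appendix

\section{The Fisher information of a random deep network}\label{app:fisher}

We prove Proposition \ref{prop:random}. The hypothesis on $\sigma$ holds for $\tanh$ and $\operatorname{erf}$. Indeed, if $P+Q\sigma+R\sigma'=0$ with polynomial coefficients, then letting $z\to\pm\infty$ gives $P\pm Q=0$, and hence $P=Q=R=0$.

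Condition (W1) is standard. Also $\E\beta_l=A_lW_{L+1}^T$, where $A_l$ has bounded norm and depends only on $W_1,\dots,W_L$. Hoeffding's inequality for the signs gives (W2). It remains to prove (W3). Below, $\E$ denotes expectation over $x$ only.

For $1\le l\le L$, let $\mathcal V_l$ consist of the coordinates of $h_0,\dots,h_{l-1}$ and their first partial derivatives in the weights. These are $O(n^3)$ functions of $x$, and they depend only on $W_1,\dots,W_{l-1}$. Call a function \emph{admissible} if it is a linear combination of them with coefficients at most $n^{10}$ in modulus. The coefficients may depend on all of $W$.

\begin{lem}\label{lem:layer}
There is $c>0$ such that, with probability $1-o(1)$ over $W$, all admissible $A_0,A_j,B_j$ satisfy
\[
\E\Big(A_0+\sum_{j=1}^{n_l}\big(\sigma(z_{l,j})A_j+\sigma'(z_{l,j})B_j\big)\Big)^2\ge c\sum_{j=1}^{n_l}\E(A_j^2+B_j^2)-n^{-10}.
\]
\end{lem}

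\begin{proof}
Given $x$ and the lower layers, the $z_j=z_{l,j}$ are independent $\cN(0,q(x))$, where $q=\varsigma^2|h_{l-1}|^2/n$. By induction over the layers, $q$ lies in a fixed compact interval $I\subset(0,\infty)$, except with exponentially small probability over $(W,x)$. Condition on lower layers for which (W1) holds and $\mathbb P_x(q\notin I)$ is exponentially small. Let $\varrho(x,x')$ be the cosine of the angle between $h_{l-1}(x)$ and $h_{l-1}(x')$, for independent inputs. Since $h_{l-1}$ is Lipschitz and centred, $\E[\varrho^{2k};\,q(x),q(x')\in I]\le C_kn^{-k}$.

Fix a large integer $k$. Say that a bounded function $\chi(z,q)$ has \emph{order $k$} if it vanishes for $q\notin I$ and is orthogonal in $L^2(\cN(0,q))$ to all polynomials of degree less than $k$. Let $F(x)$ be independent of the $j$-th row of $W_l$. Averaging over that row, the Hermite expansion gives
\begin{equation}\label{eq:hermite}
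\E_{\mathrm{row}}\big(\E[\chi(z_j,q)F]\big)^2\le C\,\E\big[|\varrho|^k|F(x)F(x')|;\,q(x),q(x')\in I\big]\le C_kn^{-k/2}\,\E F^2 .
\end{equation}
Consider at most $n^{C_0}$ such correlations, with $\E F^2\le n^{C_0}$ and $C_0$ independent of $k$. For $k$ large, Markov's inequality shows that they are all at most $n^{-k/8}$ with probability $1-o(1)$.

The $3k$ functions $z^i\phi(z)$, with $i<k$ and $\phi\in\{1,\sigma,\sigma'\}$, are linearly independent on some compact interval. Take a dual basis in $L^2$ of that interval, and divide suitable combinations by the density of $\cN(0,q)$. This produces bounded functions $\chi_\sigma,\chi_{\sigma'}$, compactly supported in $z$ and zero for $q\notin I$, such that
\[
\chi_\phi(z,q)\phi'(z)-\mathbf 1_{\phi=\phi'}\mathbf 1_{q\in I}
\]
has order $k$ for each pair $\phi\in\{\sigma,\sigma'\}$, $\phi'\in\{1,\sigma,\sigma'\}$. (Here $\phi'$ is a second function, not a derivative.)

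Let $F_1$ be the function that is squared in the lemma, and put
\[
F_2=\sum_j\big(\chi_\sigma(z_j,q)A_j+\chi_{\sigma'}(z_j,q)B_j\big),\qquad\mathcal A=\sum_j\E(A_j^2+B_j^2).
\]
Expand the admissible functions in $\mathcal V_l$. In $\E F_1F_2$ and $\E F_2^2$, every term that involves $A_0$ or two different neurons is a correlation of the form \eqref{eq:hermite}. So is every remaining term of $\E F_1F_2$, once the indicator above is subtracted. The number of terms and their coefficients are bounded by powers of $n$ that do not depend on $k$. For $k$ large we obtain, simultaneously for all admissible functions,
\[
\E F_1F_2=\mathcal A+O(n^{-11}),\qquad\E F_2^2\le C\mathcal A+O(n^{-11}).
\]
The lemma follows from $F_1^2\ge2C^{-1}F_1F_2-C^{-2}F_2^2$.
\end{proof}

Let $|U|=1$. By \eqref{eq:dotz}, each coordinate of $\dot z_l$ is admissible for layer $l$, since $W_l$ enters it only through the coefficients. Apply Lemma \ref{lem:layer} to each coordinate of $\dot z_{l+1}$:
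\[
\E\dot z_{l+1,i}^2\ge c\sum_j\Big(U_{l+1}(i,j)^2+n^{-1}W_{l+1}(i,j)^2\,\E\dot z_{l,j}^2\Big)-n^{-10}.
\]
For $l<L$, all columns of $W_{l+1}$ have squared length at least $cn$ w.o.p. Summing over $i$ gives
\[
\E|\dot z_{l+1}|^2\ge c\big(\|U_{l+1}\|_F^2+\E|\dot z_l|^2\big)-Cn^{-9}.
\]
For $l=L$ the entries of $W_{L+1}$ are signs, so the same lower bound holds for $n\E\dot z_{L+1}^2\asymp U^T\Sigma U$. Since $\E|\dot z_1|^2=\|U_1\|_F^2$, iteration gives $U^T\Sigma U\ge c$. This is the first part of (W3).

For the second part put $a_l=U_l^T\E\delta_l$ and $F=\sum_{l=1}^{L+1}a_l\cdot h_{l-1}$. The function
\[
n\,U\cdot g-F=\sum_l(\delta_l-\E\delta_l)^TU_lh_{l-1}
\]
is odd. Its gradient is $\preceq1$ by \eqref{eq:rows}, whose proof used only (W1) and (W2). Hence $\E F^2\le(\log N)^CU^T\Sigma U$. Lemma \ref{lem:layer} for layer $L$, with the lower terms placed in $A_0$, gives $|a_{L+1}|^2\le C\,\E F^2+Cn^{-10}$. Subtract the top term from $F$, using $\E(a_{L+1}\cdot h_L)^2\le C|a_{L+1}|^2$, and repeat for each lower layer. The last term satisfies $\E(a_1\cdot x)^2=|a_1|^2$. Thus $\sum_l|a_l|^2\le(\log N)^CU^T\Sigma U$, which completes the proof of Proposition \ref{prop:random}. \qed

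\section{The size of the bulk}\label{app:bulk}

We prove Proposition \ref{prop:bulk}. In \eqref{eq:second}, the linear map $U\mapsto\dot z_l$ has norm at most $C|x|$. The first term therefore has Frobenius norm at most $Cn^{-3/2}|x|^2|\beta_l|$. The second has rank $O(n)$ and operator norm at most $C|x|/n$. So $\|\nabla_W^2f_W\|_F\le C(1+|x|^2/n)$. As $\E[r\mid x]=0$, the matrices $r_i\nabla_W^2f_W(x_i)$ are centred, and
\[
\E\Tr|H|\le b\,\E|g|^2+\big(Nb\,\E r^2\|\nabla_W^2f_W\|_F^2\big)^{1/2}\le CN .
\]
The expected proportion of eigenvalues outside $[-R,R]$ is thus at most $C/R$.

By Sylvester's law of inertia, $H-E\mp\eta_0$ and $X\mp\eta_0T$ have the same number of negative eigenvalues. Since $0<T\le C$, it follows that
\begin{equation}\label{eq:count}
\E\#\{j:|\mu_j-E|<\eta_0\}\le\E\#\{\text{eigenvalues of $X$ in }[-C\eta_0,C\eta_0]\}\le CN\eta_0\Im s_0(E).
\end{equation}

Suppose first that $b\ge(1+1/K)N$. Then \eqref{eq:conc} gives $|\omega|\ge c$, so $|s_0|\le C$ at every energy. For small $\kappa$, every $E\notin\B_\kappa$ therefore has $\Im s_0(E)<\kappa$. Cover $[-R,R]\setminus\B_\kappa$ by $O(R/\eta_0)$ intervals of radius $\eta_0$ centred in that set. By \eqref{eq:count}, they contain on average at most $CNR\kappa$ eigenvalues. The choice $R=\kappa^{-1/2}$ proves the second claim.

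Now let $b$ be general. The formula for $s_0$ defines a function that is analytic on the closed upper half-plane, has positive imaginary part, and tends to zero at infinity. So the Poisson formula applies to both $s_0$ and $\omega=(1+s_0)^{-1}$. Integrating \eqref{eq:count} over a large fixed interval gives $\Im s_0(\ii)\ge c$. Also $|s_0(\ii)|\le N^{-1}\Tr\Sigma\le C$. Hence $|\Im\omega(\ii)|\ge c$. By \eqref{eq:conc}, $|\omega|\le C$ on the real line. The Poisson formula then shows that $|\Im\omega(E)|\ge c'$ on a set of measure at least $c'$. On that set $\Im s_0=|\Im\omega|/|\omega|^2$ is bounded below and $|s_0|$ is bounded above. This proves the first claim. \qed

\end{document}
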